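# How many specimens does calibration without joint measurement require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two destructive tools can be calibrated by applying them to different specimens from the same subpopulations. The Markov Link Method of Loper et al. does this, but its guarantee is asymptotic. We determine the worst-case cost in specimens. Suppose tool I reports one of $K$ types, tool II reports one of a fixed number of types, and there are $3\le L\le K$ subpopulations. To bound a linear feature of the calibration at resolution $\epsilon$, or to test whether any calibration fits, it suffices to measure on the order of
$$\frac{K}{\epsilon^2\log(eK/L)}\ \text{ specimens with tool I}\qquad\text{and}\qquad\frac{L}{\epsilon^2}\ \text{ with tool II.}$$
For large $K$ and $\epsilon\le c(\log\log 9L)^{-3}$, each number is necessary, even with unlimited data from the other tool. A doubly logarithmic restriction on $\epsilon$ cannot be avoided. No positivity or rank condition is assumed.

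---

A tool that destroys its specimen cannot be compared with another tool by measuring the same specimen twice. Loper et al. [1] observed that subpopulations offer a way around this. If the conditional law of one measurement given the other is the same in every subpopulation, then unpaired data confine that law to a polytope. Two kinds of uncertainty remain: the size of the polytope, and our inability to locate it with finitely many specimens.

This paper concerns the second kind. The assumption is most believable when tool I distinguishes many types, and the polytope is smallest when there are many subpopulations. Both considerations lead to large, sparse tables of counts. The theorem in [1] keeps the tables' dimensions fixed, so it cannot tell an experimenter how many specimens to collect.

We find that number up to constants, in the worst case, for a coarse tool II and all but the coarsest resolutions. In many large-alphabet problems, estimating a single number is cheaper than learning the distribution by a factor $\log K$. Here the saving is the logarithm of the number of types *per subpopulation*. When $L$ is proportional to $K$, it disappears. Bounding one feature of the calibration can then cost as much as bounding all of them.

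## 1 Relation to prior work

A calibration fits exactly when one experiment dominates the other in the sense of Blackwell [2]. The smallest achievable misfit is a weighted Le Cam deficiency [3]. Our theorem therefore also gives, in the stated range, the sample complexity of testing that order and of estimating that deficiency.

Inference for linear systems is developed in [4, 5], and finite-sample bounds for stochastic programs in [6]. We borrow from [6] the idea of judging an answer against a slightly relaxed program. Schur et al. [7] treat unpaired data from many environments, for an identified linear effect of fixed dimension.

The closest results concern large alphabets. Estimating a total variation distance on $K$ points takes on the order of $K/(\epsilon^2\log K)$ samples [8, 9], which is our rate when $L$ is bounded. The tools behind such results are polynomial approximation and moment matching [10–13], and our Lemmas 1–3 are variants of them. Kong and Valiant [14] estimate the value of a regression problem with too little data to solve it. Blanchard et al. [15] find testing rates for convex Gaussian hypotheses up to logarithmic factors. We know of no published result that determines how the logarithmic saving depends on the number of constraints.

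Our upper bound combines a deconvolution kernel [16] with the volume argument familiar from cutting-plane methods [17]. Our lower bound writes a secret-sharing scheme [18] into the Markov link equations. Secret sharing on trees appears in [19], our equations resemble linear programming decoding [20], and Lemma 3 adapts Špalek's dual polynomial [21]. Appendix B uses stochastic gradient methods [22], local simulation [23] and Chebyshev weights [12].

## 2 The Markov link assumption

Each specimen has three attributes:

1. $\ell\in\{1,\dots,L\}$, its subpopulation, with probabilities $w_\ell$.
2. $X\in\{1,\dots,K\}$, the reading of tool I, with conditional law $p(x|\ell)$.
3. $Y\in\{1,\dots,M\}$, the reading of tool II, with conditional law $h(y|\ell)$.

We call $(w,p,h)$ a *population*. Zero entries are allowed. A *calibration* is a stochastic matrix $q(y|x)$. The Markov link assumption says that $\mathbb P(Y=y\mid X=x,\ell)=q^*(y|x)$ for every $\ell$.

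The *misfit* of a calibration is
$$\Delta(q)=\sum_\ell w_\ell\,\Delta_\ell(q),\qquad \Delta_\ell(q)=\mathrm{TV}\big((pq)(\cdot|\ell),\,h(\cdot|\ell)\big).$$
Under the assumption, $q^*$ lies in the polytope $\Theta=\{q:\Delta(q)=0\}$.

A *score* $g(x,y)\in[0,1]$ defines the feature
$$\psi(q)=\sum_{\ell,x,y}w_\ell\,p(x|\ell)\,q(y|x)\,g(x,y).$$
For instance, if $g$ indicates that two readings agree, then $\psi(q^*)$ is the agreement rate of the tools. For a proposed value $b\in[0,1]$, put
$$V(g,b)=\min_q\big\{\Delta(q)+|\psi(q)-b|\big\}.$$
The values with $V(g,b)=0$ form the identified interval for the feature. The number $V(0,0)=\min_q\Delta(q)$ is the deficiency.

The plan is:

- Section 3 defines the statistical tasks and states the result.
- Section 4 describes a method that attains the rate.
- Section 5 explains why no method can improve on it.

## 3 The not-enough-data problem

We observe $n$ draws of $(\ell,X)$ and $m$ draws of $(\ell,Y)$, all independent. There are three tasks at resolution $\epsilon$. Each requirement must hold with probability at least $0.95$, for each population, score and $b$.

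1. **Estimation.** Report $\hat V$ with $|\hat V-V(g,b)|\le\epsilon/2$.
2. **Model criticism.** Accept if $\Theta\ne\emptyset$, and reject if $V(0,0)>\epsilon$.
3. **Uncertainty characterization.** Report a confidence set that includes $b$ if $V(g,b)=0$ and excludes $b$ if $V(g,b)>\epsilon$.

**Example 1.** Let $K=L=M=2$, let $w$ be uniform, and let
$$p=h=\begin{pmatrix}\frac12+\delta&\frac12-\delta\\ \frac12-\delta&\frac12+\delta\end{pmatrix}.$$
If $\delta>0$, the agreement rate must be $1$. If $\delta=0$, it can be anything in $[0,1]$. No fixed sample size separates these cases for all $\delta$. This is why the resolution must allow a small misfit.

**Example 2.** If two subpopulations are fitted exactly, then $\mathrm{TV}(h_1,h_2)\le \mathrm{TV}(p_1,p_2)$. Even a pair of subpopulations thus involves a nonsmooth function of many small probabilities.

Below, $c,C,K_0$ are positive absolute constants, and $C_M$ depends only on $M$.

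**Theorem.** *Let $M\ge2$ and $3\le L\le K$, and put*
$$n^*=\frac{K}{\epsilon^2\log(eK/L)},\qquad m^*=\frac{L}{\epsilon^2}.$$

*(i) For every $\epsilon\in(0,1)$, all three tasks are possible if $n\ge C_Mn^*$ and $m\ge C_Mm^*$.*

*(ii) Let $K\ge K_0$ and $0<\epsilon\le c(\log\log 9L)^{-3}$. None of the tasks is possible if $n\le cn^*$, even when $w$ and $h$ are known. None is possible if $m\le cm^*$, even when $w$ and $p$ are known. For tasks 1 and 3, this remains true when the Markov link assumption is known to hold.*

The restriction on $\epsilon$ in (ii) is real. The next result shows that when $L=K$, the exponent $3$ cannot be replaced by any exponent below $1/2$.

**Proposition.** *Let $L\le K$, with $K$ sufficiently large. From $n=m=\lceil K/\sqrt{\log K}\rceil$ specimens, $V(g,b)$ can be estimated to within $C_M(\log\log K)^{-1/2}$ with probability at least $0.95$.*

## 4 The method

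Write $P_{\ell x}=w_\ell p(x|\ell)$ and $Q_{\ell y}=w_\ell h(y|\ell)$. By the minimax theorem, $V(g,b)$ is the maximum over $u\in[0,1]^{L\times M}$ and $\theta\in[-1,1]$ of the concave function
$$\Phi(u,\theta)=\sum_x\min_y\sum_\ell P_{\ell x}\big(u_{\ell y}+\theta g(x,y)\big)-\sum_{\ell,y}Q_{\ell y}u_{\ell y}-\theta b.\tag{1}$$
Put $k=\max\{1,\frac14\log(K/L)\}$ and $J=LM+1$.

**Estimation.** Replace $Q$ by its empirical version, and take three steps.

1. Plug half of the tool I data into (1) to get a pilot function $\tilde\Phi$. Let $\mathcal B$ be the convex set on which $\tilde\Phi\ge\max\tilde\Phi-2\epsilon_0$, where $\epsilon_0=C_M\sqrt{K/n}$.
2. Draw $T=\lceil5k^{J/2}\rceil$ candidates independently and uniformly from $\mathcal B$.
3. Use the other half of the data to estimate $\Phi$ at each candidate, with the bias correction of Lemma 1. Report the largest estimate as $\hat V$.

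**Model criticism.** Reject if $\hat V(0,0)>\epsilon/2$.

**Uncertainty characterization.** Report $\{b:\hat V(g,b)\le\epsilon/2\}$.

The number of candidates can be exponential in $LM$. The pilot maximum alone is a linear program, and the proof shows that it has error $C_M(\sqrt{K/n}+\sqrt{L/m})$ for all $g$ and $b$ simultaneously. In the range of part (ii), the pilot is therefore already optimal when $L$ is proportional to $K$.

## 5 Why no method can do better

Divide the types into about $L$ groups of size about $K/L$. By Example 2, two subpopulations can turn a total variation distance within one group into a constraint on one entry of the calibration. We call this device a gate. With fewer than $cn^*$ specimens, the data reveal whether a given gate is open only with a small constant probability.

This alone is not enough, because an estimator could average weak evidence over many gates. We prevent averaging by making the gates hold shares of a secret bit. Further subpopulations force every calibration that nearly fits to decode the bit. Each level of sharing roughly squares the probability of a leak, so about $\log\log L$ levels suffice. The alphabets grow from level to level, which keeps the total amplification of decoding errors bounded.

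## 6 Conclusions

For fixed $M$ and fine resolution, the theorem determines the budget for each tool up to constants. It also says how much can be gained over plugging in the raw counts.

These are worst-case statements, and a particular population or score may be much easier. We have not determined the dependence on $M$, the cost when $L>K$, or the exact resolution at which (ii) stops holding. Whether the rate in (i) can always be attained in polynomial time is also left open.

## References

[1] J. Loper, O. Penn, T. Bakken, D. Blei, L. Paninski. Markov Link Method for calibrating without joint measurement, including the case of destructive measurements. Preprint, 2018.

[2] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

[3] L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.

[4] Z. Fang, A. Santos, A. Shaikh, A. Torgovitsky. Inference for large-scale linear systems with known coefficients. *Econometrica*, 2023.

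[5] S. Budanova, E. Mbakop. Inference on linear programs via feasibility testing. arXiv:2610.25453.

[6] V. Guigues, A. Juditsky, A. Nemirovski. Non-asymptotic confidence bounds for the optimal value of a stochastic program. arXiv:1601.07592.

[7] F. Schur, N. Pfister, P. Ding, S. Mukherjee, J. Peters. Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

[8] G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.

[9] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory*, 2018.

[10] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[11] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[12] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

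[13] Y. Hao, A. Orlitsky. Unified sample-optimal property estimation in near-linear time. *NeurIPS*, 2019.

[14] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[15] G. Blanchard, A. Carpentier, M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.*, 2018.

[16] L. Stefanski, R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.

[17] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] A. Shamir. How to share a secret. *Comm. ACM*, 1979.

[19] E. Mossel. Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.*, 2001.

[20] J. Feldman, M. Wainwright, D. Karger. Using linear programming to decode binary linear codes. *IEEE Trans. Inform. Theory*, 2005.

[21] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

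[22] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[23] M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoret. Comput. Sci.*, 2007.

## A Proof of the theorem

We use the following conventions.

- $|\cdot|$ is the Euclidean norm.
- The constants $c,C,C_M$ may change from line to line.
- Supporting lemmas follow the proofs that use them.

### A.1 Sufficiency

*Proof of (i).* It is enough to treat estimation, since the other tasks follow by thresholding. We have $k\ge\frac15\log(eK/L)$. So the hypothesis ensures that $n\ge K/k$ and that $n$ exceeds any fixed constant we need.

**Tool II.** Replacing $Q$ by the empirical table $\tilde Q$ changes (1) by at most $\|\tilde Q-Q\|_1$. This has expectation at most $\sqrt{LM/m}$, so it is at most $100\sqrt{LM/m}$ with probability $0.99$. Condition on $\tilde Q$, and let $\Phi$ now denote (1) with $\tilde Q$ in place of $Q$.

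**The pilot.** Let $\tilde P$ be the empirical table from the first half of the tool I data. Then $|\tilde\Phi-\Phi|$ is at most
$$\sup_{q,u,\theta,g}\Big|\sum_{\ell,x}(\tilde P-P)_{\ell x}\sum_yq(y|x)\big(u_{\ell y}+\theta g(x,y)\big)\Big|.$$
The sum is affine in each of the four arguments, so the supremum is attained at one of $M^K2^{LM+1+KM}$ vertices. Hoeffding's inequality and $L\le K$ give $\sup|\tilde\Phi-\Phi|\le\epsilon_0$ with probability $0.99$.

**The candidates.** On that event, $\mathcal B$ contains a maximizer $v^*$ of $\Phi$, and $\Phi\ge\max\Phi-4\epsilon_0$ on $\mathcal B$. By concavity,
$$\Phi\ge\max\Phi-4\epsilon_0/\sqrt k\qquad\text{on}\qquad v^*+k^{-1/2}(\mathcal B-v^*).$$
This subset occupies a fraction $k^{-J/2}$ of the volume of $\mathcal B$, which is positive. Some candidate lands in it with probability at least $1-e^{-5}>0.99$.

**Evaluation.** Use a Poisson number, with mean $n/4$, of the remaining specimens. There are enough with probability $0.99$. For a candidate $(u,\theta)$, send each specimen $(\ell,x)$ to cell $(x,y)$ with probability $(1+u_{\ell y}+\theta g(x,y))/(3M)$, and otherwise discard it.

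The cell counts are independent Poisson variables whose means $\mu_{xy}$ total at most $n$. The first term of (1) equals
$$\frac{12M}{n}\sum_x\min_y\mu_{xy}-1.$$
Apply Lemma 1 with $t=\log(400T)\le C_MLk$. With probability $0.99$, its bound holds at every candidate. Since $n\ge K/k$ and $L\le e^{4-4k}K$,
$$\frac Kk\le\sqrt{\frac{Kn}{k}},\qquad e^k\sqrt{(n+K)t}\le C_Mke^{-k}\sqrt{Kn},\qquad e^kt\le C_M\frac Kk.$$
So each candidate's value is estimated to within $C_M\sqrt{K/(nk)}$.

Combining the five events, with probability at least $0.95$,
$$|\hat V-V(g,b)|\le C_M\Big(\sqrt{K/(nk)}+\sqrt{L/m}\Big).\qquad\square$$

**Lemma 1.** *Let $N_{xy}$, for $x\le K$ and $y\le M$, be independent Poisson counts with means $\mu_{xy}$ totalling at most $n$. For each $k\ge1$ there is a randomized estimator of $\sum_x\min_y\mu_{xy}$ with the following property. For each $t\ge1$, with probability at least $1-4e^{-t}$, its error is at most*
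$$C_M\Big(\sqrt{Kn/k}+K/k+e^k\sqrt{(n+K)t}+e^kt\Big).$$

*Proof.* Draw $\Gamma_{xy}\sim\mathrm{Gamma}(N_{xy}+\frac12,1)$ independently. Its unconditional Laplace transform at $a$ is $(1+a)^{-1/2}e^{-a\mu_{xy}/(1+a)}$. Hence $\sqrt{\Gamma_{xy}}$ has the law of $|s_{xy}+Z_{xy}|$, where $s_{xy}=\sqrt{\mu_{xy}}$ and $Z_{xy}\sim N(0,\frac12)$.

On $\mathbb R^M$, let $f(s)=\min_ys_y^2$. Then
$$|f(s+z)-f(s)|\le2|s||z|+|z|^2.\tag{2}$$
Fix a radial Schwartz function $\chi$ with integral $1$ whose Fourier transform is supported in the unit ball. Put $\chi_k(s)=k^{M/2}\chi(\sqrt k\,s)$, and define $\eta$ by $\hat\eta(\xi)=\hat\chi(\xi/\sqrt k)\,e^{|\xi|^2/4}$.

The derivatives of $\hat\eta$ of order at most $2M+2$ have $L^1$ norm at most $C_Mk^{C_M}e^{k/4}$. Fourier inversion therefore gives $\int(1+|s|)|\eta(s)|\,ds\le C_Me^k$.

Let $F=f*\eta$. The estimator is $\sum_xF(\sqrt{\Gamma_{x1}},\dots,\sqrt{\Gamma_{xM}})$. Since $F$ is even in each coordinate, it has the law of $\sum_xF(s_x+Z_x)$.

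By construction, $\mathbb EF(s_x+Z_x)=(f*\chi_k)(s_x)$. By (2), this is within $C_M(|s_x|/\sqrt k+1/k)$ of $f(s_x)$. Since $\sum_x|s_x|\le\sqrt{Kn}$, the bias is covered by the first two terms of the bound.

Again by (2),
$$|F(s_x+Z_x)-F(s_x)|\le C_Me^k(1+|s_x|)|Z_x|+C_Me^k|Z_x|^2.$$
Split the difference into two parts, in proportion to the two terms on the right. The first parts are independent and sub-Gaussian, and the second parts are independent and sub-exponential. Hoeffding's and Bernstein's inequalities bound their centered sums by $C_Me^k\sqrt{(n+K)t}$ and $C_Me^k(\sqrt{Kt}+t)$, each with probability at least $1-2e^{-t}$. $\square$

### A.2 Necessity

Only the outcomes $1$ and $2$ of tool II will occur. We use $\Delta_\ell(q)\ge|(pq)(1|\ell)-h(1|\ell)|$, with equality when $q$ uses only those outcomes. Unused types and subpopulations get probability zero.

Fix a small $\kappa>0$ and a type $x$, and write $z=1-q(1|x)$. A *gate* on $x$ is a pair of subpopulations $A,B$ with $p(x|A)=\kappa$ and $p(x|B)=0$. All their other types are *private*, meaning that they occur nowhere else. The gate's rows of $p$ and $h$ are drawn from one of two laws, called *open* and *closed*. Every draw must satisfy:

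- **(G1)** If $z=0$, or if $z=1$ and the gate is open, the private types can be calibrated so that $A$ and $B$ fit exactly.
- **(G2)** If the gate is closed, every $q$ satisfies $z\le10^{-3}+(\Delta_A+\Delta_B)/\kappa$.

Lemma 2 supplies two kinds of gate. We use kind (a) for the bound on $n$ and kind (b) for the bound on $m$.

*Proof of (ii).* Give the procedure a Poisson number of specimens from the tool in question, with mean $100$ times its budget. The chance of falling short of the budget is below $0.02$.

Let $\kappa$ be a large constant multiple of $\epsilon$. We construct a random population that depends on a bit $\sigma$ and uses at most $K$ types and $L-1$ subpopulations. The weights and the other tool's table are fixed. Some types are *marked*, and $\bar z$ is the average of $1-q(1|x)$ over them. We will establish:

- **(P1)** The marked types have equal, fixed probabilities, with total $b\ge c\kappa$.
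- **(P2)** Always $\Theta\ne\emptyset$. If $\sigma=0$, some $q\in\Theta$ has $\bar z=1$.
- **(P3)** If $\sigma=1$, every $q$ has $\bar z\le\frac12+C\Delta(q)/\kappa$.
- **(P4)** The laws of the data for $\sigma=0$ and $\sigma=1$ are within $1/64$ in total variation.

These imply (ii). Let $g(x,y)$ indicate that $x$ is marked and $y\ne1$, so that $\psi=b\bar z$. If $\sigma=0$, then $V(g,b)=0$. If $\sigma=1$, each $q$ has either $\bar z\le3/4$ or $\Delta(q)\ge c\kappa$, so $V(g,b)\ge c\kappa>\epsilon$. A procedure for task 1 or 3 would then contradict (P4).

For task 2, halve all the weights and add a subpopulation of weight $\frac12$, uniform on the marked types, with $h(1|\ell)=0$. Its misfit is at least $1-\bar z$. Now $V(0,0)$ is zero if $\sigma=0$ and at least $c\kappa$ if $\sigma=1$, while (P4) still holds.

**Bounded $L$.** Let $L_0$ be a large absolute constant. If $L<L_0$, use one gate on one marked type, open exactly when $\sigma=0$. Give $A$ and $B$ weight $\frac12$ each, and take $G=\lfloor(K-3)/2\rfloor$ in Lemma 2. Since $\log(eK/L)$ is comparable to $\log K$, all four properties follow. From now on, let $L\ge L_0$.

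**The secrets.** Let $d=\lceil\log_2\log_2L\rceil$. The restriction on $\epsilon$ gives $\kappa\le d^{-3}$. Let $D$ be the power of two in $[d,2d)$, and put $D_j=\min(2^{j+1},D)$. Let $\mathbb F_j$ be the field with $D_j$ elements, and fix additive surjections $\pi_j:\mathbb F_j\to\mathbb F_{j-1}$.

Take a forest of trees of height $d$. A node $v$ at height $j\ge1$ has one child $vi$ for each $i\in\mathbb F_j$. Each node at height $j$ holds a secret $\sigma_v\in\mathbb F_j$, and every root holds $\sigma$. An internal node draws an independent uniform $\beta_v\in\mathbb F_{j-1}$ and gives its children the secrets
$$\sigma_{vi}=\mathrm{sh}_i(\sigma_v,\beta_v),\qquad\text{where}\quad \mathrm{sh}_i(s,\beta)=\pi_j(is)+\beta.$$
Two facts are immediate. Any one child's secret is uniform, whatever $\sigma_v$ is. Also,
$$\text{if }s\ne s',\text{ then }\mathrm{sh}_i(s,\beta)=\mathrm{sh}_i(s',\beta')\text{ for exactly a fraction }1/D_{j-1}\text{ of the indices }i.\tag{3}$$

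**The population.** For each node $v$ at height $j$, create types $(v,s)$ for $s\in\mathbb F_j$. If $j\ge1$, also create types $(v,s,\beta)$ for $\beta\in\mathbb F_{j-1}$. Write
$$z_{v,s}=1-q(1|(v,s)),\qquad z_{v,s,\beta}=q(1|(v,s,\beta)).$$
For each internal node, impose the equations
$$z_{v,s}=\sum_\beta z_{v,s,\beta}\quad\text{for all }s,\qquad\quad z_{vi,t}=\sum_{(s,\beta):\,\mathrm{sh}_i(s,\beta)=t}z_{v,s,\beta}\quad\text{for all }i,t.\tag{4}$$
An equation with $r\le D$ terms on the right becomes a subpopulation, uniform on its $r+1$ types, with $h(1|\ell)=1/(r+1)$. The equation's absolute residual is then at most $(D+1)\Delta_\ell$. None of these subpopulations depends on the secrets.

At each leaf $v$, put independent gates on $(v,0)$ and $(v,1)$. Only the gate on $(v,\sigma_v)$ is open.

Let $R$ be the number of leaves. Each of the $4R$ gate subpopulations has weight $1/(8R)$. The equations (4) fall into $2d$ families, by height and form. Each family has total weight $1/(4d)$, spread evenly. Mark the types $(v,0)$ at the roots. Their total probability is at least $1/(4dD(D+1))\ge c\kappa$, which proves (P1).

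**Size.** There are $R/(D_1\cdots D_j)$ nodes at height $j\ge1$. Each contributes at most $2D_jD_{j-1}$ types and as many subpopulations. Summing over $j$ gives at most $8R$ of each. Including the leaves and gates, there are at most $12R$ subpopulations and $(4G+14)R$ types.

Take the constant $G_0$ of Lemma 2 to be an integer at least $14$. One tree has at most $(2d)^d=L^{o(1)}$ leaves. So we can choose the number of trees to make $L/(10G_0)\le R\le L/(5G_0)$. Put $G=\lfloor K/(5R)\rfloor\ge G_0$. Both size limits hold, and $\log G$ is comparable to $\log(eK/L)$.

**Proof of (P2).** Setting every $z$ to zero satisfies (4), and the gates can be fitted by (G1). The same holds if we set $z_{v,\sigma_v}=z_{v,\sigma_v,\beta_v}=1$ and all other $z$ to zero. When $\sigma=0$, this second choice has $\bar z=1$.

**Proof of (P3).** Fix any $q$. Let $e_v=\sum_{s\ne\sigma_v}z_{v,s}$, and let $\bar e_j$ be its average at height $j$. Let $r_j$ and $r_j'$ be the average absolute residuals of the two forms in (4) at height $j$.

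All the $z$ are nonnegative, so (3) gives
$$\Big(1-\frac1{D_{j-1}}\Big)\sum_{s\ne\sigma_v,\ \beta}z_{v,s,\beta}\ \le\ \frac1{D_j}\sum_i\ \sum_{t\ne\sigma_{vi}}\ \sum_{\mathrm{sh}_i(s,\beta)=t}z_{v,s,\beta}.$$
Substitute (4) on both sides and average over $v$:
$$\bar e_j\le Dr_j+(1-1/D_{j-1})^{-1}\big(\bar e_{j-1}+Dr_j'\big).$$
We have three further bounds:

- $\sum_j(r_j+r_j')\le4d(D+1)\Delta(q)$, by the choice of weights.
- $\bar e_0\le10^{-3}+8\Delta(q)/\kappa$, by (G2).
- $\prod_{j<d}(1-1/D_j)^{-1}\le e^4$, because $\sum_{j<d}1/D_j\le2$.

Therefore
$$\bar e_d\le e^4\Big(10^{-3}+8\Delta(q)/\kappa+16d^3\Delta(q)\Big).$$
If $\sigma=1$, then $\bar z\le\bar e_d$. Since $d^3\le1/\kappa$, this proves (P3).

**Proof of (P4).** Given the secrets, different gates produce independent data. Each gate subpopulation receives a Poisson number of specimens, with mean $\nu\le Cn/R$ or $\nu\le Cm/R$. Thus $n\le cn^*$ or $m\le cm^*$ gives the corresponding hypothesis of Lemma 2.

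The open and closed data laws therefore share a common component of mass $1-2^{-8}$. We may generate the data by *flagging* each gate independently with probability $2^{-8}$, independently of the secrets. An unflagged gate uses the common component, so its data do not depend on its state.

Call a leaf *exposed* if one of its gates is flagged. Call an internal node exposed if at least two of its children are. The exposure probabilities at successive heights satisfy
$$\rho_0\le2^{-7},\qquad \rho_j\le D_j^2\rho_{j-1}^2\le4^{j+1}\rho_{j-1}^2.$$
Hence $4^{j+3}\rho_j\le(4^{j+2}\rho_{j-1})^2$, and so $\rho_d\le2^{-2^d}/64\le1/(64L)$. With probability at least $63/64$, no root is exposed.

Condition on the flags. We claim that if $v$ is not exposed, the law of the data below $v$ does not depend on $\sigma_v$. This holds at leaves. At an internal node, the subtrees are independent given the children's secrets. By induction, the data laws of unexposed children do not involve their secrets. At most one child remains, and its secret is uniform whatever $\sigma_v$ is. This proves the claim, and applying it to the roots gives (P4). $\square$

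**Lemma 2.** *There are absolute constants $c>0$ and $G_0$ such that, for $0<\kappa\le c$ and integers $G\ge G_0$, the following gates exist. In each case, observe a Poisson number of specimens with mean $\nu$ from each of $A$ and $B$.*

*(a) A gate with $2G+2$ private types and fixed $h$. Its open and closed tool I data are within $2^{-8}$ in total variation whenever $\nu\kappa^2\le cG/\log G$.*

*(b) A gate with two private types and fixed $p$. Its open and closed tool II data are within $2^{-8}$ whenever $\nu\kappa^2\le c$.*

*Proof.* Write $q_o$ for $q(1|o)$, and similarly for other types. In both gates, $h(1|B)=\frac12$, and a private type $o$ has mass $\kappa$ in $B$ and none in $A$. A private *filler* type takes the remaining mass, which is the same in $A$ and $B$ and is at least $\frac12$. The filler can always be calibrated to fit $B$. So exact fit requires only that
$$\delta(q):=(pq)(1|A)-(pq)(1|B)\qquad\text{equals}\qquad h(1|A)-\tfrac12.$$

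(b) Use no further types, so that $\delta(q)=\kappa(1-z-q_o)$. Let $h(1|A)$ be $\frac12$ when open and $\frac12+\kappa$ when closed. Properties (G1) and (G2) are immediate. By Pinsker's inequality, the data laws are within $C\kappa\sqrt\nu$.

(a) Apply Lemma 3 with $k=\lceil2\log_2G\rceil$, and put $\alpha=32\kappa/c_1$. Let $a_i=(1+\alpha\zeta_i)^2$, where $\zeta_1,\dots,\zeta_G$ are independent draws from the open or the closed law. Add types $x_i$ and $x_i'$ whose masses in $(A,B)$ are $(a_i,1)/(16G)$ and $(1,a_i)/(16G)$. Then
$$\delta(q)=\frac1{16G}\sum_i(a_i-1)(q_{x_i}-q_{x_i'})+\kappa(1-z-q_o).\tag{5}$$
The first term ranges over $[-S,S]$, where $S=\sum_i|a_i-1|/(16G)$.

The quantity $|a_i-1|$ is within $\alpha^2\zeta_i^2$ of $2\alpha|\zeta_i|$. So for small $\kappa$, Lemma 3 gives $\mathbb Ea_i\le2$ and $\mathbb E_{\rm open}S\ge\mathbb E_{\rm closed}S+2\kappa$. Put
$$\tau=\max\{0,\ \mathbb E_{\rm closed}S-\kappa/2000\},\qquad h(1|A)=\tfrac12+\tau+\kappa.$$
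Condition each law on the event that $|S-\mathbb ES|\le\kappa/2000$ and $\sum_ia_i\le3G$. Since $|a_i-1|\le3\alpha k^2$, Hoeffding's inequality shows that this event fails with probability at most $3e^{-cG/k^4}$.

After conditioning, the filler has mass at least $\frac12$. A closed gate has $\tau\le S\le\tau+10^{-3}\kappa$, and an open gate has $S\ge\tau+\kappa$. For (G1), set $q_o=0$ and make the first term of (5) equal to $\tau+\kappa z$. For (G2), note that (5) gives $\kappa z\le S-\tau+\Delta_A+\Delta_B$.

It remains to compare the data. First use the unconditioned laws, replacing any negative filler mean by zero. Change the law of one $a=a_i$ at a time. Except with probability $e^{-cG/k^4}$, the other values sum to at most $3G$. Fix such values.

Put $\bar a=(1+\alpha k)^2$, which is at most $G$ if $G_0$ is large. Then $a\le\bar a$ and $(a-\bar a)^2\le16\alpha^2k^2\bar a$. Four Poisson means depend on $a$, each affinely with slope $\pm\nu/(16G)$. At $a=\bar a$, each is at least $\nu\bar a/(16G)$.

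Let $\Lambda_a$ be the likelihood ratio with respect to $\bar a$. The Poisson generating function gives
$$\mathbb E_{\bar a}[\Lambda_a\Lambda_{a'}]=e^{I(a-\bar a)(a'-\bar a)},\qquad\text{with }0\le I\le\frac{\nu}{4G\bar a}.$$
The hypothesis on $\nu$ makes $I(a-\bar a)^2\le4\nu\alpha^2k^2/G\le k/(4e)$. The first $k$ moments of $a$ agree under the two laws. Expanding the exponential, the squared $L^2$ distance between the two mixture likelihood ratios is at most
$$4\sum_{j>k}\frac{(k/4e)^j}{j!}\le\frac43\,4^{-k}.$$
So the total variation distance is at most $2^{-k}$. The $G$ changes and the two conditionings together cost at most $G2^{-k}+(G+6)e^{-cG/k^4}$. This is below $2^{-8}$ for $G\ge G_0$. $\square$

**Lemma 3.** *There are absolute constants $c_1,C>0$ with the following property. For every integer $k\ge2$, there are two symmetric laws on $[-k,k]$, called open and closed, with the same first $2k$ moments, with $\mathbb E\zeta^2\le C$, and with $\mathbb E_{\rm open}|\zeta|-\mathbb E_{\rm closed}|\zeta|\ge c_1$.*

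*Proof.* On the set $\{j^2:0\le j\le k\}\cup\{2,3\}$, define
$$\omega(s)=\frac{\prod_{s'\ne0}s'}{\prod_{s'\ne s}(s'-s)}.$$
These are divided-difference weights, so they annihilate polynomials of degree at most $k+1$. Also $\omega(0)=1$. For $j\ge1$,
$$|\omega(j^2)|=\frac{12\,(k!)^2}{(k-j)!\,(k+j)!\,|j^2-2|\,|j^2-3|}\le\frac{12}{|j^2-2|\,|j^2-3|}.$$
For $s=2,3$ we have $|\omega(s)|=(6/s)\prod_{j=1}^k|1-s/j^2|^{-1}\le C$. Hence $\sum_s(1+s)|\omega(s)|\le C$.

By partial fractions, for $t>0$,
$$-\sum_s\omega(s)\frac{s}{s+t}=\prod_{s\ne0}(1+t/s)^{-1}\ge e^{-3t}.$$
Integrating against $dt/(\pi\sqrt t)$ gives $-\sum_s\omega(s)\sqrt s\ge(3\pi)^{-1/2}$.

The positive and negative parts of $\omega$ have equal mass, between $1$ and $C$. Draw $s$ from the normalized positive part for the closed law, and from the normalized negative part for the open law. Let $\zeta=\pm\sqrt s$, with a fair sign. $\square$

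## B Proof of the proposition

*Proof.* Choosing a tool by a fair coin gives $n$ independent observations $\xi$ with a common law. Give each observation three *labels*: its $X$-type (a dummy type for tool II), its subpopulation, and a constant label. Attach to these labels the variables $q(\cdot|x)$, $u_\ell$ and $\theta$. Then $V(g,b)=\min_q\max_{u,\theta}\mathbb E\phi_\xi$, where
$$\phi_\xi=\begin{cases}2\langle q(\cdot|x),\,u_\ell+\theta g(x,\cdot)\rangle-\theta b&\text{for tool I},\\ -2u_{\ell y}-\theta b&\text{for tool II}.\end{cases}$$

**A calculation with conditional samples.** Let $t=\lfloor\frac1{10}\log\log K\rfloor$. We define a random value $Z^s(v)$ for the variable at label $v$, starting from a fixed $Z^0(v)$. To draw $Z^{s+1}(v)$:

1. Draw $\xi$ conditionally on carrying the label $v$.
2. Draw $Z^s$ independently at its three labels.
3. Move the value at $v$ by a projected gradient step on $\phi_\xi$ with step size $t^{-1/2}$, downward for $q$ and upward otherwise.

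Now let $\xi$ be unconditioned, and let $q^s,u^s,\theta^s$ be independent draws of $Z^s$ at its labels. Let $q^\circ$ be an optimal calibration, evaluated at the type of $\xi$. Projection is nonexpansive and $\phi_\xi$ is affine in $q$, so
$$\mathbb E|q^{s+1}-q^\circ|^2\le\mathbb E|q^s-q^\circ|^2-\frac2{\sqrt t}\,\mathbb E\big[\phi_\xi(q^s,u^s,\theta^s)-\phi_\xi(q^\circ,u^s,\theta^s)\big]+\frac{C_M}t.$$
Replacing $u^s$ and $\theta^s$ by their means at each label shows that $\mathbb E\phi_\xi(q^\circ,u^s,\theta^s)\le V(g,b)$.

Put $F=t^{-1}\sum_{s<t}\phi_\xi(q^s,u^s,\theta^s)$. Summing over $s$, and arguing symmetrically for $(u,\theta)$, gives
$$|\mathbb EF-V(g,b)|\le C_M/\sqrt t.$$
Here $|F|\le5$, and $F$ depends on $T\le3^t\le(\log K)^{0.11}$ draws. The first is conditioned on the constant label, and each later one on a prescribed label of a prescribed earlier draw. So every draw has the same marginal law as $\xi$.

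**Removing the conditional samples.** Form $T$ independent Poisson batches with mean size $\nu=n/(2T)$. The data suffice with probability tending to one. For an integer $k\ge2$, let $\mathsf T_k$ be the Chebyshev polynomial, and write
$$\sum_{i=1}^ka_iz^i=z\,\frac{1-\mathsf T_k(2z-1)}{2k^2(1-z)}.$$
On $[0,1]$ this polynomial lies in $[0,1]$, is at most $z/(k^2(1-z))$, and equals $1$ at $z=1$. Its roots are nonnegative, so evaluating at $-1$ gives $\sum_i|a_i|\le6^k$.

Put $\gamma(N)=1-\sum_ia_i(1-i/k)^N$. Then $\gamma(0)=0$ and $|\gamma(N)-1|\le6^k(1-1/k)^N$. For $N\sim\mathrm{Poisson}(\lambda)$, substituting $z=e^{-\lambda/k}$ gives
$$0\le1-\mathbb E\gamma(N)\le\min\{1,\ 1/(k\lambda)\}.$$

In the $j$th draw, replace the conditional law at label $v$ by $\gamma(N)$ times the empirical law of the $N$ observations in batch $j$ that carry $v$. Let $\hat V$ be the integral of $F$ against these signed kernels.

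If $v$ has probability $\mu_v$, its mean kernel is the true one multiplied by a factor in $[0,1]$ that is within $1/(k\nu\mu_v)$ of $1$. Hence
$$|\mathbb E\hat V-\mathbb EF|\le\frac{5T(K+1)}{k\nu}.$$

To bound the fluctuation, replace the kernels by their means in the order $1,\dots,T$. Given the later batches, the $j$th change is a sum over $v$ of independent centered terms $\mu_v(\gamma(N)\bar f-\mathbb E\gamma(N)\bar f)$. Here $\bar f$ is the empirical mean at $v$ of a function bounded by $5\cdot7^{kT}$. For a function bounded by $1$, and with $\lambda=\nu\mu_v$,
$$\operatorname{Var}(\gamma(N)\bar f)\le2\,\mathbb E(\gamma(N)-1)^2+2\,\mathbb E[1/N;\,N\ge1]\le\frac{2k\,36^k+4}{\lambda}.$$
Summing over $v$, and then adding the $T$ standard deviations, shows that $\hat V$ has standard deviation at most $e^{CkT}/\sqrt\nu$.

Take $k=\lfloor c(\log K)/T\rfloor$. The standard deviation is then at most $K^{-1/4}$, and the bias relative to $\mathbb EF$ is $O(T^3/\sqrt{\log K})$. Both are $o(t^{-1/2})$, so Chebyshev's inequality completes the proof. $\square$
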